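# The Repertoire of a Dynamic Synapse on Regular Spike Trains

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse recovers from use on many time scales at once. Maass and Zador modeled this by a stochastic release site with any number of exponentially decaying internal variables. They noticed that one response to four spikes can stay out of reach however many variables are added. We ask what else is out of reach, and what each additional variable buys.

We answer both questions for regular spike trains of any length $n$ and synapses that start at rest. A pattern can be produced with probability arbitrarily close to 1 exactly if its cumulative number of releases, counted from the first release on, is a concave function through the origin, rounded up. Every other pattern has probability at most $1/4$, even if depression decays by a power law or another positive mixture of exponentials. With $k$ exponential depression variables one obtains exactly the roundings of the minimum of the diagonal and $k$ lines of nonnegative slope and intercept. The repertoire contains $\Theta(n^{4k+1})$ patterns for fixed $k$ and $\exp((1.70\ldots+o(1))n^{2/3})$ for unrestricted $k$, and almost all of the latter need $\Theta(n^{2/3})$ variables. For exponential variables, the bound $1/4$ persists on trains that speed up, and all concave patterns remain available on trains that slow down.

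## 1 Introduction

Whether a spike releases a vesicle depends on the history of the synapse, through mechanisms with very different time constants [Zucker, 1989]. The model of [Maass and Zador, 1997] gives each mechanism its own variable. Write R for a release and F for a failure. In that model all 8 patterns can be made likely on three spikes, and 15 of the 16 on four spikes. The remaining pattern RFRR cannot be made likely, with any number of variables, if the first interspike interval exceeds the third. We determine the rule behind this exception for the simplest stimulus, a regular train.

The closest earlier work concerns neurons. Without noise or facilitation, a synapse with one depression variable obeys the equation of [Nagumo and Sato, 1972] on a regular train. Its firing rate is a devil's staircase, and its firing sequences are eventually roundings of straight lines [Hata, 1982, Laurent and Nogueira, 2018]. The one-variable case of our Theorem 3.1 is essentially that theory, and the series $M_\rho,M_\rho^+$ below come from it. The neuron of [Caianiello, 1961] allows a general memory kernel, and inhibitory kernels can then produce cycles of superpolynomial length [Ndoundam and Matamala, 2000]. We know of no earlier description of the responses for several decay factors, or for mixtures of exponentials.

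The patterns that appear are known in another field. Up to a simple bijection they are the digitally convex words of discrete geometry [Brlek et al., 2009, De Luca et al., 2025], whose enumeration we take from [Bodini et al., 2013, Bureaux and Enriquez, 2016].

We now recall the model. Spikes arrive at integer times $\tau_1<\dots<\tau_n$, with intervals $I_t=\tau_{t+1}-\tau_t$. The train is *regular* if all intervals have a common value $I$. We put $z_t=1$ if spike $t$ releases and $z_t=0$ if it fails. A synapse of *order* $k\ge1$ has $k$ depression variables $V^{(j)}$ and finitely many facilitation variables $C^{(j)}$. It starts at rest, so that at spike $t$

$$C^{(j)}_t=\sum_{s\le t}c_j^{\,\tau_t-\tau_s},\qquad V^{(j)}_t=\sum_{s<t}z_s\,v_j^{\,\tau_t-\tau_s-1},\tag{1}$$

with decay factors $c_j,v_j\in(0,1)$. Given the past, spike $t$ releases with probability

$$P_t=\max_j\sigma\big(\alpha_j(C^{(j)}_t-\Theta_C^{(j)})\big)\cdot\prod_{j=1}^k\sigma\big(\beta_j(\Theta_V^{(j)}-V_t^{(j)})\big).\tag{2}$$

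Thresholds and gains are nonnegative, and $\sigma$ is nondecreasing with limits 0 and 1. We denote the facilitation factor in (2) by $\pi_t$ and the depression factors by $\psi_j(V^{(j)}_t)$. On a regular train $\pi_t$ is nondecreasing in $t$.

A pattern is *realizable with order $k$* if synapses of order $k$ can produce it with probability arbitrarily close to 1. It is *realizable* if this holds for some $k$.

In Section 2 we also allow *mixed kernels*. Here each $V^{(j)}_t$ is replaced by its integral over $v_j$ against some finite positive measure on $(0,1)$. This covers positive sums of exponentials and all power laws $(\tau_t-\tau_s)^{-a}$ with $a>0$.

## 2 The Range of Responses to a Regular Train

For a pattern that begins with R let $N(t)=z_1+\dots+z_t$, with $N(t)=0$ for $t\le0$. We call the pattern *concave* if

$$N(t)=\lceil g(t)\rceil\quad(t=0,\dots,n)\qquad\text{for some concave function } g \text{ with } g(0)=0.$$

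An arbitrary pattern is called concave if it has no release, or if it is concave after its leading failures have been deleted.

**Theorem 2.1** *On a regular spike train every concave pattern is realizable. Every other pattern has probability at most $1/4$ in every synapse of any order, even with mixed kernels.*

We prove the second assertion here. The first follows from Theorem 3.1. In the next three lemmas the pattern begins with R.

Put $Y(0)=0$ and $Y(t)=N(t)-1$ for $t\ge1$. Let $f$ be the least concave majorant of the points $(t,Y(t))$. A triple $0\le a<i<t\le n$ is *bad* if $(i,N(i))$ lies on or below the segment from $(a,Y(a))$ to $(t,Y(t))$. For RFRR the triple $(0,2,4)$ is bad.

**Lemma 2.2** *The following are equivalent: the pattern is concave; it has no bad triple; $Y=\lfloor f\rfloor$ on $\{0,\dots,n\}$.*

If $N=\lceil g\rceil$, then $Y(a)\le g(a)$ and $Y(t)<g(t)$. The segment therefore passes strictly below $g(i)\le N(i)$, and no triple is bad. If no triple is bad, then $f(i)<N(i)$ for all $i\ge1$, so $Y=\lfloor f\rfloor$. Finally, if $Y=\lfloor f\rfloor$, then $g(t)=f(t)+\varepsilon t$ satisfies $N=\lceil g\rceil$ for small $\varepsilon>0$. ■

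The third condition says that changing the first R into F yields a digitally convex word.

We express depression through the numbers of releases in windows of each length. For $u\in(0,1)$ and a sequence $w$ write $\langle w\rangle=(1-u)\sum_{L\ge1}w(L)u^{L-1}$. Put

$$H_t(u)=1+\sum_{s<t}z_su^{t-s}=\langle w_t\rangle,\qquad w_t(L)=1+N(t-1)-N(t-L).$$

On a regular train the depression variable with decay factor $v$ equals $(H_t(v^I)-1)/v$. We will use the elementary facts

$$w_y(y-x+L)=N(y-1)-N(x-1)+w_x(L)\qquad(x<y),\tag{3}$$

$$\lfloor\xi+\xi'\rfloor\le\lceil\xi\rceil+\lfloor\xi'\rfloor\le\lceil\xi+\xi'\rceil\qquad(\xi,\xi'\in\mathbb R).\tag{4}$$

For $\rho\ge0$ define

$$M_\rho=\big\langle\,\lceil\rho L\rceil\,\big\rangle,\qquad M^+_\rho=\big\langle\,\lfloor\rho L\rfloor+1\,\big\rangle .$$

Then $M_\rho\le M^+_\rho\le M_{\rho'}$ for $\rho<\rho'$, and the first inequality is strict for rational $\rho$. Also $M_0=0$ and $M_\rho\ge\rho/(1-u)$. As a function of $\rho$, $M_\rho$ is left-continuous with right limit $M_\rho^+$. Hence, for fixed $u$, every $B\ge0$ satisfies $M_\rho\le B\le M_\rho^+$ for some $\rho$.

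**Lemma 2.3** *Let spike $i$ be a failure, and let $\ell$ be a line of slope $\rho\ge0$ through $(i,N(i))$.*

*(a) Suppose that $0\le a<i$, that $\ell(a)=Y(a)$, and that $Y(s)<\ell(s)<N(s)$ for $a<s<i$. Put $q=i-a$. If $a=0$, then $H_i\le M_\rho^+$. If $a\ge1$ and spike $a$ is a release, then*

$$H_i=u^qH_a+(1-u^q)M_\rho.\tag{5}$$

*(b) Suppose that $t$ is the first index after $i$ with $Y(t)\ge\ell(t)$, and put $m=t-i$. Then spike $t$ is a release, and*

$$H_t\ge u^mH_i+(1-u^m)M^+_\rho.\tag{6}$$

For (a), note that $\rho q=N(i)-Y(a)$ is an integer. For $L<q$ we have

$$w_i(L)-\rho L=\ell(i-L)-Y(i-L)\in(0,1),$$

so $w_i(L)=\lceil\rho L\rceil$. If $a=0$, then $w_i(L)=\rho q+1\le\lfloor\rho L\rfloor+1$ for $L\ge q$, and $H_i\le M^+_\rho$ follows. If $a\ge1$, then $w_i(q)=\rho q$, and (3) gives $w_i(q+L)=\rho q+w_a(L)$. Thus $H_i-M_\rho=u^q(H_a-M_\rho)$, which is (5).

For (b), the inequalities $Y(t-1)<\ell(t-1)\le\ell(t)\le Y(t)$ show that $z_t=1$. For $L\le m$ we have $w_t(L)=Y(t)-Y(t-L)>\rho L$, so $w_t(L)\ge\lfloor\rho L\rfloor+1$. By (3), $w_t(m+L)\ge\lceil\rho m\rceil+w_i(L)$. By (4), therefore,

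$$w_t(m+L)-\lfloor\rho(m+L)\rfloor\ \ge\ w_i(L)-\lfloor\rho L\rfloor .$$

Thus $H_t-M_\rho^+\ge u^m(H_i-M_\rho^+)$. ■

The next lemma finds three spikes that defeat all time scales simultaneously.

**Lemma 2.4** *If the pattern is not concave, there are releases $a<t$, a failure $i$ between them, and a constant $\lambda\in[0,1]$ such that*

$$H_i(u)\le\lambda H_a(u)+(1-\lambda)H_t(u)\qquad\text{for all }u\in(0,1).$$

Choose a bad triple $(a,i,t)$ as follows. First minimize $t$. Then minimize the slope $\rho$ of the line $\ell$ through $(a,Y(a))$ and $(i,N(i))$. Then minimize $q=i-a$. Badness means $Y(t)\ge\ell(t)$, and the choice has three consequences.

- $Y(s)\le\ell(s)$ for $0\le s<a$. Otherwise $(s,i,t)$ would be bad with a smaller slope.
- $Y(s)<\ell(s)<N(s)$ for $a<s<i$. Otherwise $(s,i,t)$ or $(a,s,t)$ would be bad with slope at most $\rho$ and a smaller $q$.
- $Y(s)<\ell(s)$ for $i<s<t$. Otherwise $(a,i,s)$ would be bad.

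We have $\rho>0$ because $N(i)>Y(a)$. We have $\rho<1$ because $\ell(t)\le Y(t)\le\ell(i)-1+(t-i)$. Since $\rho q$ is an integer, $q\ge2$. Hence $N(i-1)>\ell(i-1)>N(i)-1$, so spike $i$ is a failure. If $a\ge1$, then $Y(a-1)\le\ell(a-1)<Y(a)$, so spike $a$ is a release. Thus both parts of Lemma 2.3 apply.

If $a=0$, they give $H_i\le M_\rho^+$ and then $H_t\ge H_i$. We replace $a$ by 1 and take $\lambda=0$.

Now let $a\ge1$, and put $D=M_\rho-H_a$. By (5) and (6),

$$H_i-H_a=(1-u^q)D,\qquad H_t-H_i\ \ge\ (1-u^m)u^qD=G(u)\,(H_i-H_a),$$

where

$$G(u)=\frac{1+u+\dots+u^{m-1}}{u^{-1}+\dots+u^{-q}}$$

is increasing and extends continuously to $[0,1]$.

We claim that $D$ can change sign only from negative to positive. Write $D=\langle d\rangle$ with $d(L)=\lceil\rho L\rceil-w_a(L)$. For $L<a$ we have $w_a(L)=Y(a)-Y(a-L)\ge\rho L$, so $d(L)\le0$. For $L\ge a$ the number $w_a(L)$ is constant, so $d$ is nondecreasing and unbounded there. Hence there is an $L_0$ with $d(L)\le0$ for $L<L_0$ and $d(L)\ge0$ for $L\ge L_0$. The function $\sum_L d(L)u^{L-L_0}$ is then nondecreasing in $u$ and has the sign of $D$.

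So for some $u_*\in[0,1]$ we have $D\le0$ below $u_*$ and $D\ge0$ above it. With $\kappa=G(u_*)$ this gives $H_t-H_i\ge\kappa(H_i-H_a)$ for all $u$. Take $\lambda=\kappa/(1+\kappa)$. ■

We can now prove the second assertion of Theorem 2.1. Leading failures do not affect depression, so we apply Lemma 2.4 to the rest of the pattern. Since $\lambda$ does not depend on $u$, the inequality can be integrated against any positive measure. Every depression variable, mixed or not, therefore satisfies $V_i\le\max(V_a,V_t)$.

The functions $\psi_j$ are nonincreasing with values in $[0,1]$, so $\psi_j(V_i)\ge\psi_j(V_a)\psi_j(V_t)$. Moreover $\pi_i\ge\pi_a\ge\pi_a\pi_t$. Thus $P_i\ge P_aP_t$ along the pattern, and its probability is at most

$$P_aP_t(1-P_i)\le P_aP_t(1-P_aP_t)\le 1/4 .\qquad ■$$

**Remark 2.5** The constant $1/4$ is optimal. Let $\sigma$ be the logistic function, $I=1$, $\Theta_C=0$, $\Theta_V=1$ and $\alpha=\beta=1/v$. As $v\to0$, the release probabilities along RFRR tend to $1,\frac12,1,\frac12$.

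The form of the kernels also matters. A word is *prefix normal* if none of its factors has more R's than the prefix of the same length. For each $L$ let a variable count the releases among the previous $L-1$ spikes, with threshold $N(L)-\frac12$. These variables realize any prefix normal word that begins with R: they permit every release, and the variable with $L=i$ prevents a release at a failure $i$. There are $2^{n-\Theta(\log^2n)}$ such words [Balister and Gerke, 2019]. So kernels that are merely nonincreasing allow a far larger repertoire than the one counted in Section 4.

## 3 What Each Time Scale Contributes

From now on the variables are the exponential ones in (1). Each depression variable turns out to be worth exactly one straight line.

**Theorem 3.1** *Let $z$ be a pattern of length $n$ that begins with R, and let $r\ge0$. On a regular train, $F^rz$ is realizable with order $k$ if and only if there are lines $\ell_j(t)=\rho_jt+b_j$ with $\rho_j,b_j\ge0$ such that the counting function of $z$ satisfies*

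$$N(t)=\big\lceil\min\{t,\ \ell_1(t),\dots,\ell_k(t)\}\big\rceil\qquad(t=1,\dots,n).\tag{7}$$

Formulas of this type describe traffic shaped by $k$ token buckets, which refill linearly [Le Boudec and Thiran, 2001]. The theorem shows that exponential recovery, with the same number of variables, produces exactly the patterns (7).

We say that a decay factor *blocks* a failure if its depression variable is larger at that failure than at every release.

**Lemma 3.2** *If $k$ decay factors together block all failures of $z$, then $F^rz$ is realizable with order $k$. This holds on any spike train. On a regular train the converse holds too.*

Put each $\Theta_V^{(j)}$ slightly above the largest value of $V^{(j)}$ at a release. Use one facilitation variable, with $c$ so close to 1 that $C_t$ is strictly increasing. Put $\Theta_C$ strictly between $C_r$ and $C_{r+1}$, where $C_0=0$. Then let all gains tend to infinity.

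Conversely, suppose that the pattern has probability above $1-\varepsilon$, where $\varepsilon<(1-\varepsilon)^{k+1}$. At a release all factors in (2) exceed $1-\varepsilon$, and so does $\pi_t$ from the first release on. An unblocked failure $i$ of $z$ would therefore have $P_i>(1-\varepsilon)^{k+1}>\varepsilon$, which is impossible. ■

On a regular train we use $u=v^I$ as the parameter. It blocks $i$ if $H_i(u)>H_t(u)$ for all releases $t$.

**From lines to variables.** Assume (7). We may take all slopes positive and rational. Indeed, a positive slope can be decreased slightly without changing (7), and a constant line $b$ can be replaced by $\lceil b\rceil-\frac12+\frac t{2n}$.

Let $g$ be the minimum in (7). At a failure $i$ we have $g(i)\le N(i)<i$, so $g(i)=\ell_j(i)$ for some $j$. Fix one of the lines, $\ell$, with slope $\rho$. Let $J$ be the set of failures $i$ with $g(i)=\ell(i)$, and assume that $J\ne\emptyset$. It suffices to find one $u$ that blocks all of $J$.

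Let $i\in J$. Since $N(i)=\lceil\ell(i)\rceil$ and $N\le\lceil\ell\rceil$ on $\{0,\dots,n\}$, we get from (4)

$$w_i(L)=1+N(i)-N(i-L)\ge\lfloor\rho L\rfloor+1\qquad(L\le i).\tag{8}$$

Consider an earlier release $t=i-q$. By (3) and (8), $w_i(q+L)\ge\lfloor\rho q\rfloor+1+w_t(L)$. By (4), therefore,

$$w_i(q+L)-\lfloor\rho(q+L)\rfloor-1\ \ge\ w_t(L)-\lceil\rho L\rceil .$$

Together with (8) this gives, for all $u$,

$$H_i-M^+_\rho\ \ge\ u^q\,(H_t-M_\rho).\tag{9}$$

Consider a later release $t=i+m$. To the right of $i$ the slopes of $g$ are at most $\rho$, so $w_t(L)=N(t)-N(t-L)\le\lceil\rho L\rceil$ for $L\le m$. By (3), $w_t(m+L)\le\lceil\rho m\rceil-1+w_i(L)$. By (4), therefore,

$$w_t(m+L)-\lceil\rho(m+L)\rceil\ \le\ w_i(L)-\lfloor\rho L\rfloor-1 .$$

Hence, for all $u$,

$$H_t-M_\rho\ \le\ u^m\,(H_i-M_\rho^+).\tag{10}$$

It remains to choose $u$. For each $i\in J$ we have (8), and also $w_i(i)=N(i)+1\ge\rho i+1>\lceil\rho i\rceil$. So the first nonzero term of the sequence $w_i(L)-\lceil\rho L\rceil$ is positive, and $H_i>M_\rho$ for small $u$. As $u\to1$, $H_i$ stays bounded while $M_\rho\to\infty$. Thus $\min_{i\in J}H_i-M_\rho$ has a first zero in $(0,1)$. Since $M_\rho<M_\rho^+$, any $u$ slightly below this zero satisfies

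$$M_\rho<\min_{i\in J}H_i\le M_\rho^+.\tag{11}$$

Apply (9) and (10) to an $i$ that attains the minimum. They give $H_t\le M_\rho$ for every release $t$. So $u$ blocks all of $J$.

**From variables to lines.** Suppose that $u_1,\dots,u_k$ block all failures. Let $B_j$ be the maximum of $H_t(u_j)$ over the releases $t$. Choose $\rho_j\ge0$ with

$$M_{\rho_j}(u_j)\le B_j\le M^+_{\rho_j}(u_j).$$

Call a line $\ell$ *admissible* if $\ell(0)\ge0$ and $\ell(s)>Y(s)$ for $s=1,\dots,n$. Among the admissible lines of slope $\rho_j$ let $\ell_j$ minimize $\sum_{s=1}^n\lceil\ell_j(s)\rceil$. Parallel lines are ordered, so $\ell_j$ minimizes each term of this sum. Put $g(s)=\min\{s,\ell_1(s),\dots,\ell_k(s)\}$. Then $g$ is concave, $g(0)=0$, and $g(s)>Y(s)$ for $s\ge1$. We must show that $g(s)\le N(s)$ for all $s$.

Suppose that $i$ is the first index with $g(i)>N(i)$. The slopes of $g$ are at most 1, so $N(i)<g(i)\le N(i-1)+1$, and spike $i$ is a failure.

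Among the lines that join $(i,N(i))$ to a point $(a,Y(a))$ with $0\le a<i$, let $\ell$ have the least slope $\rho$. Take the last such $a$ on $\ell$. Then $\rho>0$ and $Y(s)\le\ell(s)$ for $0\le s\le i$, strictly for $s>a$. By concavity of $g$ we have $\ell(s)<g(s)\le N(s)$ for $a<s<i$. If $a\ge1$, then $Y(a-1)\le\ell(a-1)<Y(a)$, so spike $a$ is a release. Thus Lemma 2.3(a) applies.

Let $u_j$ block $i$, and evaluate all series at $u_j$, so that $H_i>B_j$. There are two cases.

- If $a\ge1$, then $H_a\le B_j$, and (5) gives $M_\rho>B_j$. Hence $\rho_j<\rho$.
- If $a=0$, then $M_\rho^+\ge H_i>B_j$. Hence $\rho_j\le\rho$.

In both cases the line $\ell'$ of slope $\rho_j$ through $(i,N(i))$ satisfies the conditions of admissibility on $\{0,\dots,i\}$. If it violated them later, Lemma 2.3(b) would give a release $t$ with

$$H_t\ge u_j^mH_i+(1-u_j^m)M^+_{\rho_j}>B_j,$$

contrary to the definition of $B_j$. So $\ell'$ is admissible, and $\lceil\ell_j(i)\rceil\le\lceil\ell'(i)\rceil=N(i)$. This contradicts $g(i)>N(i)$. ■

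For a concave pattern, the function $f(t)+\varepsilon t$ from Lemma 2.2 is the minimum of the lines through its edges. These lines have positive slopes and nonnegative intercepts. So (7) holds with $k$ equal to the number of edges of $f$, and the proof of Theorem 2.1 is complete.

## 4 Counting Patterns and Time Scales

**Theorem 4.1** *Let $d_n$ be the number of realizable patterns on a regular train with $n$ spikes, and let $\varphi$ be Euler's function. Then*

$$\sum_{n\ge0}d_nx^n=\frac1{1-x}\prod_{q\ge1}(1-x^q)^{-\varphi(q)}=1+2x+4x^2+8x^3+15x^4+28x^5+49x^6+86x^7+\cdots$$

*and $\log d_n\sim\gamma n^{2/3}$, where $\gamma=3\big(\zeta(3)/(4\zeta(2))\big)^{1/3}=1.70\ldots$. For fixed $k$, the number of patterns realizable with order $k$ is $\Theta(n^{4k+1})$.*

The coefficients 8 and 15 agree with the counts of Maass and Zador.

By Lemma 2.2, a concave pattern that begins with R determines a concave lattice polygon $f$, starting at the origin, with slopes in $[0,1)$. Conversely, each such polygon determines a concave pattern through $Y=\lfloor f\rfloor$. Cutting the edges into primitive vectors identifies the polygons of width $n$ with the multisets of reduced fractions $p/q\in[0,1)$ whose denominators sum to $n$. Their generating function is

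$$E(x)=\prod_{q\ge1}(1-x^q)^{-\varphi(q)},$$

as for digitally convex words [De Luca et al., 2025]. Leading failures contribute the factor $1/(1-x)$.

The following estimates are known [Bodini et al., 2013, Bureaux and Enriquez, 2016, Section 4.2]. With $A=\zeta(3)/\zeta(2)$,

$$\log E(e^{-s})\sim As^{-2}\quad(s\downarrow0),\qquad\log\,[x^n]E(x)\sim3(A/4)^{1/3}n^{2/3}.\tag{12}$$

Summing over the number of leading failures does not change the second estimate.

Now fix $k$. It suffices to show that (7) yields $\Theta(n^{4k})$ patterns of length $n$, since the leading failures supply one more factor of order $n$.

For the upper bound we may assume $(\rho_j,b_j)\in[0,1]\times[0,n]$, as other lines are redundant. The values $\lceil\rho t+b\rceil$ for $1\le t\le n$ are determined by the position of $(\rho,b)$ relative to $O(n^2)$ lines $\rho t+b=y$ with $y\in\mathbb Z$. This leaves $O(n^4)$ possibilities for each $j$.

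For the lower bound take the tangents $r_jx+s_j$ to the curve $x-x^2/2$ at the points $j/(k+1)$, for $j=1,\dots,k$. For small $\delta>0$ there are intervals $X_j\subset(0,1)$ of length $3\delta$ on which the $j$th tangent lies below the other tangents and the diagonal, even after all $r_j,s_j$ are changed by up to $\delta$. We take $\delta$ so small that the perturbed slopes stay in $(0,1)$ and the intercepts stay positive.

Choose $\rho_j=p/q$ in lowest terms within $\delta$ of $r_j$, with $\delta n/2\le q\le\delta n$. Choose $b_j\in\frac1q\mathbb Z$ within $\delta n$ of $s_jn$. There are $\Omega(n^4)$ choices for each $j$, and (7) turns every combination into a pattern.

These patterns are distinct. For large $n$, the interval $nX_j$ contains two disjoint blocks of $\lfloor\delta n\rfloor$ consecutive integers. On each block $\ell_j\le N$, with equality at least once. If another choice $\ell_j'$ led to the same $N$, then $\ell_j-\ell_j'$ would have a zero within the span of each block, so $\ell_j=\ell_j'$. ■

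**Theorem 4.2** *On a regular train with $n$ spikes, every concave pattern is realizable with order at most $2n^{2/3}$. There is a constant $\eta>0$ such that, for large $n$, all but a fraction $\exp(-\eta n^{2/3})$ of the concave patterns require order at least $\eta n^{2/3}$.*

The upper bound is the classical count of [Jarník, 1926]. The edges of $f$ have distinct slopes. At most $n^{2/3}$ of these have a denominator $q\le n^{1/3}$. At most $n^{2/3}$ have a larger one, because the denominators sum to at most $n$.

For the lower bound put $Q=\lceil n^{1/3}\rceil$. For consecutive Farey fractions $p'/q'<p''/q''$ of order $Q$ in $[0,1]$, form the mediant $p/q=(p'+p'')/(q'+q'')$. The set $S$ of these mediants consists of $\Omega(n^{2/3})$ reduced fractions, all with $q\le2Q$.

Suppose that $f$ has an edge of slope $p/q\in S$. It contains two points $(a,Y(a))$ and $(a+q,Y(a)+p)$. Since $f(a+q'')<Y(a)+p''$, we have $N(a+q'')\le Y(a)+p''$. So in any representation (7) one of the $k+1$ lines, counting the diagonal, satisfies

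$$\ell(a)\ge Y(a),\qquad\ell(a+q'')\le Y(a)+p'',\qquad\ell(a+q)>Y(a)+p.$$

Its slope lies in $(p'/q',p''/q'']$. These intervals are disjoint for different mediants. Hence $k+1$ is at least the number $h$ of elements of $S$ that occur as slopes of $f$.

To see that $h$ is usually large, give each pattern the weight $2^{-h}$. For each $p/q\in S$ this multiplies the generating function by $1-x^q/2$. Take $x=\exp(-(2A/n)^{1/3})$. Then $x^q$ is bounded below by a positive constant for $q\le2Q$, and (12) gives $x^{-n}E(x)/(1-x)=d_ne^{o(n^{2/3})}$. The number of patterns with $h\le h_0$ is therefore at most

$$2^{h_0}\,\frac{x^{-n}E(x)}{1-x}\prod_{p/q\in S}\Big(1-\frac{x^q}2\Big)\ \le\ 2^{h_0}\,d_n\,e^{-\Omega(n^{2/3})}.$$

Let $h_0$ be a sufficiently small multiple of $n^{2/3}$. ■

## 5 On Spike Trains That Speed Up or Slow Down

Each half of Theorem 2.1 survives a departure from regularity in one direction. Concavity still refers to the number of releases as a function of the number of spikes.

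**Theorem 5.1** *Consider synapses of any order with the exponential variables (1).*

*(a) If $I_1\ge I_2\ge\dots\ge I_{n-1}$, every pattern that is not concave has probability at most $1/4$.*

*(b) If $I_1\le I_2\le\dots\le I_{n-1}$, every concave pattern is realizable.*

As before we delete leading failures. The depression variable with decay factor $v$ is $(\tilde H_t-1)/v$, where $\tilde H_t=1+\sum_{s<t}z_sv^{\tau_t-\tau_s}$. For $x<y$,

$$\tilde H_y=v^{\tau_y-\tau_x}(\tilde H_x-1+z_x)+1+\sum_{x<s<y}z_sv^{\tau_y-\tau_s},$$

and all terms are nonnegative. Given a failure $i$, put $u=v^{I_{i-1}}$ and evaluate $H$, $M_\rho$ and $M_\rho^+$ at $u$. If all intervals between spikes $x$ and $y$ are at least $I_{i-1}$, then

$$\tilde H_y-u^{y-x}\tilde H_x\ \le\ H_y-u^{y-x}H_x.\tag{13}$$

If they are all at most $I_{i-1}$, the reverse inequality holds.

For (a), take the triple from the proof of Lemma 2.4. By (13), inequality (6) holds for $\tilde H$, and (5) holds for $\tilde H$ with $\le$ in place of equality. In the case $a=0$ we have $\tilde H_i\le H_i\le M_\rho^+$. In the case $a\ge1$, the inequality $\tilde H_i>\tilde H_a$ would force $\tilde H_i\le M_\rho\le M^+_\rho$. Whenever $\tilde H_i\le M_\rho^+$, (6) gives $\tilde H_t\ge\tilde H_i$.

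So $V_i\le\max(V_a,V_t)$ for every decay factor, with $a=0$ again replaced by 1. The facilitation variables are nondecreasing on such a train. The bound $1/4$ follows as in Section 2.

For (b), write the pattern in the form (7) with positive rational slopes, and treat each failure $i$ separately with $J=\{i\}$. By (13), inequalities (9) and (10) hold for $\tilde H$. Moreover $\tilde H_i\ge H_i>M_\rho$ for small $v$, and $\tilde H_i$ is bounded as $v\to1$. So some $v$ satisfies (11) for $\tilde H$, and this $v$ blocks $i$. Lemma 3.2 completes the proof. ■

## 6 Conclusions

The exception RFRR is the shortest violation of a concavity law. On a regular train, a synapse that has begun to release can reliably lower its rate of release, but cannot reliably raise it again by more than a rounding effect. Each exponential depression variable contributes one straight line to the response. Additional time scales enlarge the repertoire until there are about $n^{2/3}$ of them, and the complete repertoire holds only about $\gamma n^{2/3}/\log 2$ bits. We leave open the corresponding description for trains whose intervals are not monotone, such as Poisson trains, and the exact repertoire of a single mixed kernel.
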